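# Optimal Rank–Error Trade-offs for $\ell_0$-Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In $\ell_0$-low rank approximation, also known as matrix rigidity, one changes as few entries of a matrix as possible to bring its rank down to $k$. Over finite fields, Ban et al. gave an approximation scheme for fixed $k$ and ruled out constant factors for unbounded $k$. We ask for the best polynomial-time ratio when the output may have rank $k+s$. Up to a factor $k^{\varepsilon}$, and under the assumptions below, the answer over every finite field is
$$\frac{k^2}{s+1}+k .$$

1. Over every field, and for all $s\ge0$, a randomized polynomial-time algorithm attains this ratio up to a constant. It interpolates the input through a random invertible submatrix.
2. Over every finite field, it is W[1]-hard under randomized reductions to distinguish $n\times n$ matrices that need $n^{\varepsilon}$ changes from those that need $n^{2-\varepsilon}$. Thus the ratio $k^{2-\varepsilon}$ is unattainable, even with $s=k^{\delta}$ for some $\delta=\delta(\varepsilon)>0$.
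3. If learning parity with low noise is hard, the ratio is optimal for every polynomially bounded $s$.

## 1 Introduction

For a matrix $A\in\mathbb F^{n\times d}$, let
$$\mathrm{OPT}_k(A)=\min_{\operatorname{rank}L\le k}\|A-L\|_0 ,$$
where $\|\cdot\|_0$ counts nonzero entries. Over $\mathbb F_2$ this is a basic model of binary matrix factorization. Over $\mathbb R$ it is robust PCA. In complexity theory it is Valiant's rigidity function [Val77].

*Fixed rank.* Ban, Bhattiprolu, Bringmann, Kolev, Lee and Woodruff [BBB+19] gave a PTAS for constant $k$ over finite fields. Fomin et al. [FGL+19] independently treated the binary case, and Cohen-Addad et al. [CFG+24] later treated the reals. All these algorithms take time at least exponential in $k$.

*Unbounded rank.* Much less is known when $k$ is part of the input. Bringmann, Kolev and Woodruff [BKW17] obtain, in polynomial time, ratio $O(k^2\log(n/k))$ with output rank $O(k\log(n/k))$. They leave the optimal factor open. Ban et al. exclude every constant ratio over finite fields by a reduction from the minimum distance of a code. That problem has an $O(k)$-approximation in dimension $k$ [BK02], so no improvement in its hardness can push their reduction past a linear factor.

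This paper addresses the following question: *what is the best ratio achievable in polynomial time, and how much does additional rank help?*

### 1.1 Our Results

**Definition 1.** An algorithm is an *$\alpha$-approximation with slack $s$* if, given $A$ and $k\geq 1$, with probability at least $2/3$ it outputs a matrix $B$ of rank at most $k+s$ with $\|A-B\|_0\le\alpha\cdot\mathrm{OPT}_k(A)$.

#### 1.1.1 Algorithms

**Theorem 1 (Rank–error trade-off).** *Let $\mathbb F$ be any field. Given $A\in\mathbb F^{n\times d}$ and $r$, a randomized algorithm using $\mathrm{poly}(n,d)$ field operations outputs a matrix $B$ of rank at most $r$ such that, with probability at least $2/3$,*
$$\|A-B\|_0\le 80\,\min_{0\le k\le r}\ \frac{(r+1)^2}{r+1-k}\,\mathrm{OPT}_k(A).$$

Over finite fields and over $\mathbb Q$, the bit complexity is polynomial as well. Taking $r=k+\min(s,k)$ gives an $O(k^2/(s+1)+k)$-approximation with slack $s$. In particular, rank $2k$ suffices for ratio $O(k)$.

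#### 1.1.2 Hardness

Our worst-case lower bound assumes that Clique, parameterized by the clique size, has no bounded-error randomized fixed-parameter algorithm. We call this the *randomized W[1] hypothesis*. It follows from the randomized Exponential Time Hypothesis.

**Theorem 2 (Quadratic hardness).** *Fix a finite field $\mathbb F$ and $\varepsilon>0$. There is $\delta>0$ such that, under the randomized W[1] hypothesis, no randomized polynomial-time algorithm given $A\in\mathbb F^{n\times n}$ and $k\le n$ can distinguish*
$$\mathrm{OPT}_k(A)\le n^{\varepsilon}\qquad\text{from}\qquad \mathrm{OPT}_{k+n^{\delta}}(A)\ge n^{2-\varepsilon}.$$
*Consequently there is no polynomial-time $k^{2-3\varepsilon}$-approximation, even with slack $k^{\delta}$.*

The exponent of $k$ matches Theorem 1. The exponent of $n$ is also best possible, since a nonzero optimum lies between $1$ and $n^2$. Such a gap requires singular matrices: an invertible matrix has $n-k\le\mathrm{OPT}_k\le(n-k)^2$, so its rigidity is trivially known within a factor $n$.

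For the rest of the curve we use the low-noise form of learning parity with noise (LPN), stated as Hypothesis 1 below.

**Theorem 3 (Hardness for every slack).** *Fix a finite field $\mathbb F$, $\varepsilon>0$, and a polynomially bounded function $s=s(k)\ge0$. Under low-noise LPN over $\mathbb F$, there is no polynomial-time approximation with slack $s$ and ratio*
$$k^{-\varepsilon}\Big(\frac{k^2}{s+1}+k\Big).$$

So the ratio falls in inverse proportion to the slack until the rank has doubled. After that, no polynomial amount of additional rank improves the exponent.

We do not prove matching worst-case bounds for all slacks, and our lower bounds concern finite fields only.

#### 1.1.3 Additional Results

Theorem 1 also holds for the entrywise error $\|\cdot\|_p^p$ with $0<p<1$. See Section 5.

#### Related Work

Ratios $O(k)$ over $\mathbb F_2$ [DHJ+18] and $O(k^2)$ over $\mathbb R$ [BKW17] were known in time $n^{O(k)}$. Over $\mathbb R$, the problem is NP-hard to approximate within $\Omega(\log n)$ [CFG+24].

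Polynomial-factor hardness for coding and lattice problems has advanced quickly, starting with work of OpenAI and of Song; see [Gao26, SVP26]. We do not rely on these results. Our main reduction (Theorem 6) uses minimum distance as a black box. Hence NP-hardness of approximating the distance of length-$m$ codes within $m^{1-\eta}$, for every $\eta>0$, upgrades Theorem 2 to NP-hardness under randomized reductions.

Alekhnovich [Ale03] connected the hardness of approximating rigidity to noisy linear equations. The case $s\ge k$ of Theorem 3 is essentially his observation.

### 1.2 Our Techniques

#### 1.2.1 Algorithms

An invertible submatrix of $A$ determines a matrix of the same rank that agrees with $A$ on its rows and columns. For Frobenius error, one chooses it with probability proportional to its squared determinant [ZO18], a two-sided form of volume sampling [DRVW06, GS12]. We use the $p=0$ analogue and give every invertible $j\times j$ submatrix weight $\theta^j$.

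The Frobenius analysis rests on singular values, which are unavailable here. We replace them with a stability property: changing one entry of $A$ changes the total weight by a factor of at most $1+\theta$. Comparing $A$ with an optimal solution then shows that the sampled submatrix is rarely much larger than $k$. The sampling itself is done by the matroid basis sampler of Anari, Liu, Oveis Gharan and Vinzant [ALOV19].

#### 1.2.2 Hardness

Ban et al. place a code in the column space of $A$. To square the gap, we place one in both the column space and the row space. A sparse codeword $y$ then gives a correction $yy^{\mathsf T}$ that lowers the rank.

The difficulty is that a sparse correction can have high rank, with no row or column in the code. For example, if $\Pi$ is a projection of rank $2n/3$, then $\Pi-I$ has rank $n/3$, however good the codes spanned by the rows and columns of $\Pi$ are.

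We exclude such corrections in two steps. First, a tensor power of the code has short parity checks, so sparse corrections have sparse syndromes. This use of short checks follows Dinur, Sudan and Wigderson [DSW06]. Second, we border $A$ with random codewords, and a counting argument forces the syndromes to have low rank. Together these confine the correction to a few rows and columns, where it cannot lower the rank.

The reduction needs codes whose distance gap is nearly their length. We obtain these from a constant gap using the polynomial method for joints [GK10, KSS10, Qui10].

For Theorem 3, we show that a random rank-$k$ matrix plus $s+1$ sparse outer products looks like a random matrix of rank $k+s+1$. LPN is applied once on each side, which squares the noise rate.

**Paper Outline.** Section 2 collects the results we cite. Section 3 proves Theorem 1, Section 4 proves Theorems 2 and 3, and Section 5 treats $0<p<1$.

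## 2 Preliminaries

We write $A_{S,T}$ for the submatrix with rows $S$ and columns $T$. The *weight* of a vector is its number of nonzero entries. A *code* is a subspace $C\subseteq\mathbb F^m$, and $\Delta(C)$ is the least weight of a nonzero codeword.

Let $\mathcal M(A)$ be the set of pairs $(S,T)$ with $|S|=|T|$ and $A_{S,T}$ invertible, including $(\emptyset,\emptyset)$. For such a pair, the *cross approximation*
$$A[S,T]=A_{:,T}\,A_{S,T}^{-1}\,A_{S,:}$$
has rank $|S|$. It agrees with $A$ on the rows $S$ and the columns $T$. For $i\notin S$ and $j\notin T$, the Schur complement formula gives
$$(A-A[S,T])_{i,j}=\pm\frac{\det A_{S+i,T+j}}{\det A_{S,T}}. \tag{1}$$

For a $2\times2$ block matrix $L$, the Frobenius rank inequality gives
$$\operatorname{rank}L+\operatorname{rank}L_{22}\ \ge\ \operatorname{rank}\begin{bmatrix}L_{21}&L_{22}\end{bmatrix}+\operatorname{rank}\begin{bmatrix}L_{12}\\L_{22}\end{bmatrix}. \tag{2}$$

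**Theorem 4 ([ALOV19]).** *Given an independence oracle for a matroid on $m$ elements, one can sample a basis within total variation distance $\zeta$ of uniform in time $\mathrm{poly}(m,\log(1/\zeta))$.*

**Theorem 5 ([BCGR23]).** *Fix a finite field and a constant $\gamma\ge1$. Given a code $C$ and a parameter $w$, distinguishing $\Delta(C)\le w$ from $\Delta(C)>\gamma w$ is W[1]-hard under randomized fixed-parameter reductions.*

A *$\mu$-noise* matrix has independent entries, each uniform in $\mathbb F$ with probability $\mu$ and zero otherwise. We write $\approx$ for indistinguishability by circuits of size $\mathrm{poly}(k)$, up to negligible advantage.

**Hypothesis 1 (Low-noise LPN over $\mathbb F$).** Let $\eta\in(0,1)$ be any constant, let $\mu=k^{-1+\eta}$, and let $n=n(k)$ be polynomially bounded. If $G\in\mathbb F^{n\times k}$, $x\in\mathbb F^k$ and $u\in\mathbb F^n$ are uniform and $e\in\mathbb F^n$ is $\mu$-noise, all independent, then $(G,Gx+e)\approx(G,u)$.

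A hybrid argument over columns then gives
$$(G,GS+E)\approx(G,U) \tag{3}$$
for uniform $S,U$ and $\mu$-noise $E$ with polynomially many columns.

## 3 $\ell_0$-Approximation Algorithm

In this section we prove Theorem 1. For $\theta>0$ define
$$f_A(\theta)=\sum_{(S,T)\in\mathcal M(A)}\theta^{|S|},$$
and let $\mathcal D_\theta$ be the distribution that gives $(S,T)\in\mathcal M(A)$ probability $\theta^{|S|}/f_A(\theta)$.

> **Algorithm 1.** *Input:* $A\in\mathbb F^{n\times d}$ and $r$.
>
> 1. If $\operatorname{rank}A\le r$, return $A$.
> 2. For each $\theta=2^{-j}$ with $1\le j\le\log_2(20nd)$, draw ten pairs $(S,T)$ from $\mathcal D_\theta$.
> 3. Among the zero matrix and the matrices $A[S,T]$ drawn with $|S|\le r$, return the one closest to $A$.

**Lemma 1 (Stability).** *For matrices $A,B$ of the same size, $f_A(\theta)\le e^{\theta\|A-B\|_0}f_B(\theta)$.*

*Proof.* It suffices to treat matrices that differ only in entry $(i,j)$. Let $(S,T)\in\mathcal M(A)\setminus\mathcal M(B)$. The two determinants differ, so $i\in S$, $j\in T$, and the cofactor of $(i,j)$ is nonzero. This cofactor is the same in $A$ and $B$, so $(S-i,T-j)\in\mathcal M(B)$. The map $(S,T)\mapsto(S-i,T-j)$ is injective, and therefore $f_A(\theta)\le(1+\theta)f_B(\theta)$. ∎

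**Lemma 2 (Rank).** *Let $k\le r$ and $\theta\cdot\mathrm{OPT}_k(A)\le(r+1-k)/10$. Then $\Pr_{\mathcal D_\theta}[|S|>r]<0.42$.*

*Proof.* Let $L$ be an optimal matrix of rank at most $k$. The polynomial $f_L$ has nonnegative coefficients and degree at most $k$, so $f_L(4\theta)\le4^kf_L(\theta)$. Applying Lemma 1 in both directions,
$$\mathbb E\,4^{|S|}=\frac{f_A(4\theta)}{f_A(\theta)}\le e^{5\theta\,\mathrm{OPT}_k(A)}\,\frac{f_L(4\theta)}{f_L(\theta)}\le e^{(r+1-k)/2}\,4^k .$$
Markov's inequality gives $\Pr[|S|\ge r+1]\le(\sqrt e/4)^{r+1-k}<0.42$. ∎

**Lemma 3 (Error).** *We have $\mathbb E_{\mathcal D_\theta}\big[\mathbf 1_{|S|\le r}\,\|A-A[S,T]\|_0\big]\le(r+1)^2/\theta$.*

*Proof.* By (1), the error of $A[S,T]$ counts the ways to extend $(S,T)$ by one row and one column within $\mathcal M(A)$. A pair $(S',T')$ is such an extension of at most $|S'|^2$ pairs. Hence
$$\sum_{|S|\le r}\theta^{|S|}\,\|A-A[S,T]\|_0\ \le\sum_{1\le|S'|\le r+1}|S'|^2\,\theta^{|S'|-1}\ \le\ \frac{(r+1)^2}{\theta}f_A(\theta),$$
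where both sums range over $\mathcal M(A)$. ∎

*Proof of Theorem 1.* We first implement Step 2. Form a matrix whose columns are those of $A$ together with $1/\theta$ copies of each unit vector of $\mathbb F^n$. A basis of its column matroid consists of a set $T$ of columns of $A$ and one copy of each unit vector indexed outside a set $S$, where $(S,T)\in\mathcal M(A)$. Each pair arises from exactly $\theta^{|S|-n}$ bases. So Theorem 4 samples $\mathcal D_\theta$ within distance $0.01$ using polynomially many rank computations.

Assume $\operatorname{rank}A>r$, and fix $k$ attaining the minimum in the theorem. Changing one entry changes the rank by at most one, so $r+1-k\le\mathrm{OPT}_k(A)\le nd$. Hence some $\theta$ in Step 2 satisfies
$$\frac{r+1-k}{20}<\theta\cdot\mathrm{OPT}_k(A)\le\frac{r+1-k}{10}.$$
Apply Lemma 2, and Lemma 3 with Markov's inequality. With probability at least $1-0.42-0.25-0.01>0.3$, a sample for this $\theta$ has $|S|\le r$ and error at most
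$$\frac{4(r+1)^2}{\theta}\le\frac{80(r+1)^2}{r+1-k}\,\mathrm{OPT}_k(A).$$
One of the ten samples succeeds with probability at least $1-0.7^{10}>2/3$. ∎

## 4 Hardness

Throughout this section $\mathbb F$ is a fixed field with $q$ elements. Section 4.1 amplifies the gap for minimum distance. Sections 4.2 and 4.3 square that gap and prove Theorem 2. Section 4.4 proves Theorem 3.

### 4.1 Amplifying the Distance Gap

**Lemma 4.** *Fix an integer $c\ge5$. A randomized fixed-parameter reduction maps $(C,w)$ to a code $Z\subseteq\mathbb F^m$ such that:*

- *if $\Delta(C)\le w$, then $\Delta(Z)\le m^{1/c}$;*
- *if $\Delta(C)>4cw$, then $\Delta(Z)\ge m^{1-1/c}$ with probability at least $0.999$.*

*Proof.* Put $h=2cw$ and $h'=h-w$. By adding zero coordinates, assume that $C$ has length $n_0\ge h!\ge8\cdot4^w$. Choose a prime $p$ between $(8n_0^2)^{1/w}$ and four times this number. Then $P=p^w$ satisfies $8n_0^2\le P\le n_0^3$.

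Draw $g_1,\dots,g_{n_0}\in\mathbb F_p^h$ uniformly and independently. Let $Z$ consist of all arrays $z:\mathbb F_p^h\times[n_0]\to\mathbb F$ with
$$z(u,\cdot)\in C\quad\text{and}\quad z(u+g_i,i)=z(u,i)\qquad\text{for all }u,i.$$
Its length $m=n_0P^{2c}$ is polynomial in $n_0$, and $P^2\le m^{1/c}$.

**Completeness.** Let $x\in C$ be nonzero of weight at most $w$. Let $V$ be the $\mathbb F_p$-span of $\{g_i:x_i\ne0\}$. Then $z(u,i)=\mathbf 1_V(u)\,x_i$ is a nonzero word of $Z$, of weight at most $wP\le P^2$.

**Soundness.** Suppose $2h$ specified vectors $g_i$ span at most $h'$ dimensions. Then at least $h$ of them fall in the span of their predecessors, a space of dimension at most $h'$. This has probability at most $2^{2h}P^{-h}$. By a union bound, except with probability $(4n_0^2/P)^h\le2^{-10}$, every $2h$ of the $g_i$ span more than $h'$ dimensions. Assume this holds.

Let $z\in Z$ be nonzero, and let $S=\{u:z(u,\cdot)\neq0\}$. For each $u\in S$, more than $2h$ indices $i$ have $z(u,i)\ne0$. For each such $i$, the whole line $u+\mathbb F_p\,g_i$ lies in $S$.

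Over the algebraic closure, choose a linear map $\pi:\overline{\mathbb F}_p^{\,h}\to\overline{\mathbb F}_p^{\,h'}$ that sends every independent $h'$-tuple of the $g_i$ to a basis. Such a map exists because it only has to avoid the zeros of finitely many nonzero polynomials.

Suppose $|S|<\binom{p-1+h'}{h'}$. Then some nonzero polynomial of degree less than $p$ vanishes on $\pi(S)$. Let $F$ be one of least degree. If $z(u,i)\ne0$, the univariate polynomial $F(\pi u+t\,\pi g_i)$ has $p$ roots, so it is zero. For each $u\in S$ these directions $\pi g_i$ span the space, so $\nabla F$ vanishes on $\pi(S)$. By minimality, all partial derivatives of $F$ are zero. Since $\deg F<p$, it follows that $F$ is constant, a contradiction.

Therefore
$$\|z\|_0\ge|S|\ge\frac{p^{h'}}{h'!}\ge\frac{P^{2c-1}}{n_0}\ge\frac m{P^2}\ge m^{1-1/c}.\qquad∎$$

### 4.2 Tensor Codes with Erasures

Fix $c\ge5$. In this subsection and the next, $m$ is sufficiently large in terms of $c$ and $q$.

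Let $Z\subseteq\mathbb F^m$ be a nonzero code. Put $\Omega=[m]^c\times[m]$ and $N=|\Omega|=m^{c+1}$. A *line* is a subset of $\Omega$ obtained by varying one of the first $c$ coordinates and fixing all others. Let $X\subseteq\mathbb F^\Omega$ consist of the arrays whose restriction to every line lies in $Z$. Thus $X$ is the direct sum of $m$ copies of $Z^{\otimes c}$.

For the rest of this subsection assume $\Delta(Z)\ge\Delta:=m^{1-1/c}$. Then $\Delta(X)\ge m^{c-1}$. Call $I\subseteq\Omega$ *regular* if every line that meets $I$ has fewer than $\Delta/2$ points outside $I$. The next lemma is a closure argument of the kind used for product codes in [KP25].

**Lemma 5.** *Every $B\subseteq\Omega$ is disjoint from a regular set $I$ with $|\Omega\setminus I|\le2^{c^2+c}\,m\,|B|$.*

*Proof.* Put $\beta=\Delta/(2^cm)$. A *box of type* $K\subseteq[c]$ is obtained by varying the coordinates in $K$ and fixing the rest. Call it *dense* if $B$ contains at least a $\beta^{|K|}$ fraction of it. Let $I$ be the complement of the union of all dense boxes.

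Points of $B$ are dense boxes of type $\emptyset$, so $I\cap B=\emptyset$. Boxes of one type are disjoint, so
$$|\Omega\setminus I|\le2^c\beta^{-c}|B|=2^{c^2+c}m|B|.$$

Suppose a line in direction $l$ meets $I$ and has at least $\Delta/2$ points outside $I$. Each of these points lies in a dense box. The type of that box omits $l$, since otherwise the box would contain the line. So at least $\Delta/2^c=\beta m$ of the points lie in distinct dense boxes of one type $K\not\ni l$. Then the box of type $K\cup\{l\}$ containing the line is dense, a contradiction. ∎

For each regular $I$, fix a matrix $H_I$ with columns indexed by $I$ as follows. For every line $\ell$, its rows include a basis of the vectors that are supported on $\ell\cap I$ and orthogonal to the copy of $Z$ on $\ell$. It has no other rows. So $H_I$ has at most $cN$ rows, each of weight at most $m$, and $H_Ix_I=0$ for all $x\in X$. Put
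$$D=(\Delta/2)^c=2^{-c}m^{c-1}.$$

**Lemma 6.** *Let $I$ be regular.*

1. *Every nonzero $v\in\mathbb F^I$ with $H_Iv=0$ has weight at least $D$.*
2. *Let $V$ have rows in $\mathbb F^I$ of weight at most $\sigma$, and let $\rho=\operatorname{rank}(VH_I^{\mathsf T})$. If $(\rho+1)\sigma<D$, then $\operatorname{rank}V=\rho$.*

*Proof.* For (1), the restriction of $v$ to any $\ell\cap I$ extends to a word of $Z$. By regularity, every line that meets the support of $v$ contains at least $\Delta/2$ points of the support. By induction on $j$, every box of type $[j]$ that meets the support contains at least $(\Delta/2)^j$ of its points.

For (2), any $\rho+1$ rows of $V$ have a nontrivial linear combination in the kernel of $H_I$. Its weight is less than $D$, so it is zero by (1). ∎

### 4.3 From Minimum Distance to Rigidity

**Theorem 6.** *Fix $c\ge5$. A randomized polynomial-time reduction maps a nonzero code $Z\subseteq\mathbb F^m$ to a symmetric matrix $A$ of order $n=13m^{c+1}$ and an integer $k\le n$ such that:*

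- *if $\Delta(Z)\le m^{1/c}$, then $\mathrm{OPT}_k(A)\le m^3$ with probability at least $1/2$;*
- *if $\Delta(Z)\ge m^{1-1/c}$, then $\mathrm{OPT}_{k+m-1}(A)>m^{2c-8}$ with probability at least $1-2^{-N}$.*

**Reduction.** Choose a uniformly random nonzero linear functional $\phi$ on $Z^{\otimes c}$, and a word $x$ with $\phi(x)=1$. Let $x_1,\dots,x_m\in X$ be the copies of $x$ in the $m$ summands of $X$. Let $X_0\subseteq X$ be the direct sum of the $m$ copies of $\ker\phi$, and put $k_0=\dim X_0$.

Let $R$ have $M=12N$ rows, drawn independently and uniformly from $X_0$. Output
$$A=\begin{bmatrix}\sum_{a=1}^m x_ax_a^{\mathsf T}&R^{\mathsf T}\\ R&0\end{bmatrix},\qquad k=2k_0 .$$
The rows and columns of $A$ are indexed by $\Omega\sqcup[M]$.

**Completeness.** Let $z\in Z$ be nonzero of weight at most $m^{1/c}$. Then $y=z^{\otimes c}$ has weight at most $m$. With probability at least $1/2$ we have $\phi(y)\neq0$, and we scale $y$ so that $\phi(y)=1$. Let $y_a$ be its copies, so that $v_a=x_a-y_a\in X_0$.

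Subtract $\sum_ay_ay_a^{\mathsf T}$ from the upper left block of $A$. This changes at most $m^3$ entries, and the block becomes
$$\sum_a\big(v_ax_a^{\mathsf T}+y_av_a^{\mathsf T}\big).$$
The new matrix is the sum of one matrix with columns in $X_0\oplus0$ and one with rows in $X_0\oplus0$. Its rank is therefore at most $2k_0$.

**Soundness.** Assume $\Delta(Z)\ge m^{1-1/c}$, and put $\tau=m^{c-4}$. Call a tuple $(I,J,P,Q)$ *admissible* if:

- $I\subseteq\Omega$ is regular and $J\subseteq[M]$, and each omits at most $m^{c-2}$ indices;
- $P\in\mathbb F^{J\times I}$ and $Q\in\mathbb F^{J\times J}$, and every row and column of $[P\ \ Q]$ has weight at most $\tau$;
- $\rho:=\operatorname{rank}[PH_I^{\mathsf T}\ \ Q]\le3N$.

The next lemma says that a sparse change to the border must pay, in rank, for its syndrome.

**Lemma 7.** *With probability at least $1-2^{-N}$ over $R$, every admissible tuple satisfies*
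$$\operatorname{rank}[R_{J,I}-P\ \ Q]\ge k_0+\tfrac23\rho .$$

*Proof.* We first count the tuples with a given $\rho$. There are at most $2^N$ choices of $I$, and at most $(M+1)^{m^{c-2}}\le2^N$ choices of $J$. Write $H=H_I$ and $F=[PH^{\mathsf T}\ \ Q]$.

Since $2\tau<D$, Lemma 6(1) shows that $F$ determines $P$ and $Q$. In turn, $F$ equals its cross approximation through any invertible $\rho\times\rho$ submatrix. So it is determined by $\rho$ rows and $\rho$ columns, together with their indices. Each row of $F$ is determined by a row of $[P\ \ Q]$, which has weight at most $\tau$. Each column of $F$ has weight at most $m\tau$. Hence there are at most $2^{O(\rho m\tau\log N)}\le2^{\rho N}$ choices of $(P,Q)$.

Now fix a tuple, and let $W$ be the column space of $F$. Since $R_{J,I}H^{\mathsf T}=0$, the column space of $[R_{J,I}-P\ \ Q]$ contains $W$.

The set $I$ omits fewer than $\Delta(X)$ indices. So it contains a set $I_0$ of size $k_0$ on which restriction $X_0\to\mathbb F^{I_0}$ is bijective. The $k_0$ columns of $R_{J,I}-P$ indexed by $I_0$ are then independent and uniform in $\mathbb F^J$. Reveal them in order, and call a column *redundant* if it lies in the span of $W$ and the earlier ones. Given the earlier columns, this has probability at most
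$$q^{\rho+k_0-|J|}\le2^{3N+N-11N}=2^{-7N}.$$

If the claimed inequality fails, at least $j=\lfloor\rho/3\rfloor+1$ columns are redundant. This has probability at most $2^{N-7Nj}$. Since $\rho\le3j-1$, the union bound over tuples with this $\rho$ is at most
$$2^{2N+\rho N}\cdot2^{N-7Nj}\le2^{2N-4Nj}\le2^{-2N}.$$
Summing over $0\le\rho\le3N$ proves the lemma. ∎

Fix $R$ as in Lemma 7. Taking $P=Q=0$ shows that $\operatorname{rank}R_{J,I}=k_0$ for all $I,J$ as above, including $I=\Omega$.

**Lemma 8.** *After deleting any $m^{c-2}$ or fewer rows and any $m^{c-2}$ or fewer columns, $A$ still has rank $k+m$.*

*Proof.* Let the columns of $G$ be a basis of $X_0$, and write $R=SG^{\mathsf T}$. Then $A=U\Lambda U^{\mathsf T}$, where
$$U=\begin{bmatrix}x_1\cdots x_m&G&0\\0&0&S\end{bmatrix},\qquad \Lambda=I_m\oplus\begin{bmatrix}0&I_{k_0}\\I_{k_0}&0\end{bmatrix}.$$
The matrix $\Lambda$ is invertible. The matrix $U$ keeps full column rank after $m^{c-2}$ rows are deleted. For its upper block this holds because $\Delta(X)\ge m^{c-1}$. For its lower block it follows from the preceding remark. ∎

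*Proof of soundness in Theorem 6.* Suppose $L=A-E$ has rank less than $k+m$, where $\|E\|_0\le\tau^2=m^{2c-8}$. We show that $E$ vanishes outside a few rows and columns, contradicting Lemma 8.

*Step 1: remove heavy indices.* At most $2\tau$ indices have a row or column of $E$ of weight greater than $\tau$. Let $J\subseteq[M]$ consist of the remaining indices of $[M]$. By Lemma 5, choose a regular $I\subseteq\Omega$ that avoids the heavy indices and omits $O(m\tau)$ indices in all.

Restrict all matrices to $I\sqcup J$. Write $H=H_I$, and let $E_{11},E_{12},E_{21},E_{22}$ be the blocks of $E$. Every row and column of $E$ now has weight at most $\tau$.

*Step 2: the border blocks have low rank.* Define
$$\rho_1=\operatorname{rank}[E_{21}H^{\mathsf T}\ \ E_{22}],\qquad\rho_2=\operatorname{rank}[E_{12}^{\mathsf T}H^{\mathsf T}\ \ E_{22}^{\mathsf T}].$$
We have $L_{21}H^{\mathsf T}=-E_{21}H^{\mathsf T}$ and $L_{22}=-E_{22}$, so $\rho_1\le\operatorname{rank}L\le3N$. The same holds for $\rho_2$. Also, $\operatorname{rank}E_{22}\le(\rho_1+\rho_2)/2$.

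Apply Lemma 7 to the last block row of $L$ and to that of $L^{\mathsf T}$. Inequality (2) gives
$$2k_0+m+\tfrac12(\rho_1+\rho_2)\ \ge\ 2k_0+\tfrac23(\rho_1+\rho_2),$$
so $\rho_1+\rho_2\le6m$. Lemma 6(2) with $\sigma=\tau$ now gives $\operatorname{rank}E_{21}\le\rho_1$ and $\operatorname{rank}E_{12}\le\rho_2$. Thus the ranks of $E_{12}$, $E_{21}$ and $E_{22}$ sum to at most $9m$.

*Step 3: the corner block has low rank.* Undoing the changes in those three blocks shows that
$$L'=\begin{bmatrix}A_{11}-E_{11}&R_{J,I}^{\mathsf T}\\R_{J,I}&0\end{bmatrix}$$
has rank at most $2k_0+10m$. The matrix $R_{J,I}$ has rank $k_0$. Block elimination therefore shows that $\operatorname{rank}L'$ equals $2k_0$ plus the rank of the bilinear form $A_{11}-E_{11}$ on $\ker R_{J,I}$.

The rows of $H$ lie in this kernel, and $HA_{11}=0$. Hence
$$\operatorname{rank}(HE_{11}H^{\mathsf T})\le10m .$$
The rows of $HE_{11}$ have weight at most $m\tau$, and $(10m+1)m\tau<D$. So Lemma 6(2) gives $\operatorname{rank}(HE_{11})\le10m$. A second application, to $E_{11}^{\mathsf T}$, gives $\operatorname{rank}E_{11}\le10m$.

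*Step 4: conclude.* The restricted matrix $E$ has rank at most $19m$, and its columns have weight at most $\tau$. It therefore has at most $19m\tau$ nonzero rows. Delete these as well. In total we have deleted $O(m\tau)\le m^{c-2}$ rows and columns, and $L$ agrees with $A$ on what remains. Lemma 8 gives $\operatorname{rank}L\ge k+m$, a contradiction. ∎

*Proof of Theorem 2.* Choose $c\ge5$ with $11/(c+1)\le\varepsilon$, and put $\delta=1/(c+2)$. Start from Theorem 5 with $\gamma=4c$, and apply Lemma 4 and then Theorem 6. Padding makes $m$ as large as needed. For $n=13m^{c+1}$ we then have
$$m^3\le n^\varepsilon,\qquad m^{2c-8}\ge n^{2-\varepsilon},\qquad m-1\ge n^\delta .$$
Yes instances map to the first case of the theorem with probability at least $1/2$. No instances map to the second with probability at least $0.99$. By repetition, a polynomial-time distinguisher would give a bounded-error fixed-parameter algorithm for the problem in Theorem 5. The last assertion of the theorem follows because $k\le n$. ∎

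### 4.4 Hardness for Every Slack

In this subsection we prove Theorem 3. Put $r=k+s$, $t=s+1$, $d=100(r+1)$ and $n=qd^2$. By the Gilbert–Varshamov calculation, with probability $1-o(1)$ a uniform $d\times(r+1)$ matrix generates a code of dimension $r+1$ and distance at least $d/4$.

**Lemma 9.** *Let $Y\subseteq\mathbb F^d$ be a code of dimension $r+1$ and distance at least $d/4$. Let the rows of $A\in\mathbb F^{n\times d}$ be independent, each uniform in some coset of $Y$. Then $\mathrm{OPT}_r(A)\ge nd/32$ with probability $1-o(1)$.*

*Proof.* Fix a subspace $W\subseteq\mathbb F^d$ of dimension at most $r$. Each vector of $W$ is at distance less than $d/8$ from at most one member of a given coset. Since $|W|\le|Y|/2$, each row of $A$ is at distance at least $d/8$ from $W$ with probability at least $1/2$. By Hoeffding's inequality, at least $n/4$ rows are this far, except with probability $e^{-n/8}$. A union bound over the at most $q^{rd}$ subspaces finishes the proof. ∎

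The lemma applies to a product of uniform $n\times(r+1)$ and $(r+1)\times d$ matrices. It also applies to a uniform $n\times d$ matrix, by conditioning on the cosets of its rows.

*Proof of Theorem 3.* We may assume $\varepsilon<1$. Let $\mu=k^{-1+\varepsilon/3}$, and let $\alpha=k^{-\varepsilon}(k^2/t+k)$. We construct a random $A$ with
$$\alpha\cdot\mathbb E\,\mathrm{OPT}_k(A)=o(nd)$$
that is indistinguishable from one of the two distributions just described.

This suffices. On such an $A$, an $\alpha$-approximation with slack $s$ would, with probability $2/3-o(1)$, output a matrix of rank at most $r$ with error less than $nd/32$. This event can be checked in polynomial time. By Lemma 9, it has probability $o(1)$ under either comparison distribution.

*Case $t>k$.* Let $A=GS+E$, where $G\in\mathbb F^{n\times k}$ and $S\in\mathbb F^{k\times d}$ are uniform and $E$ is $\mu$-noise. By (3), $A$ is indistinguishable from a uniform matrix. Also,
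$$\alpha\cdot\mathbb E\|E\|_0\le2k^{1-\varepsilon}\mu\,nd=o(nd).$$

*Case $t\le k$.* Let $G\in\mathbb F^{n\times k}$ and $G'\in\mathbb F^{d\times k}$ be uniform. Let $E\in\mathbb F^{n\times t}$ and $E'\in\mathbb F^{d\times t}$ be $\mu$-noise. Put
$$A=GG'^{\mathsf T}+EE'^{\mathsf T}.$$
An entry of $EE'^{\mathsf T}$ is nonzero with probability at most $t\mu^2$. Since $\alpha t\mu^2\le2k^{-\varepsilon/3}$, the required bound on the optimum holds.

Let $S,S'\in\mathbb F^{k\times t}$, $U\in\mathbb F^{n\times t}$ and $U'\in\mathbb F^{d\times t}$ be independent and uniform. Write $\equiv$ for equality in distribution. Then
$$\begin{aligned}
A&\equiv GG'^{\mathsf T}+(GS+E)E'^{\mathsf T}&&\text{replacing }G'\text{ by }G'+E'S^{\mathsf T},\\
&\approx GG'^{\mathsf T}+UE'^{\mathsf T}&&\text{by (3)},\\
&\equiv GG'^{\mathsf T}+U(G'S'+E')^{\mathsf T}&&\text{replacing }G\text{ by }G+US'^{\mathsf T},\\
&\approx GG'^{\mathsf T}+UU'^{\mathsf T}&&\text{by (3)}.
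\end{aligned}$$
The last matrix is $[G\ \ U][G'\ \ U']^{\mathsf T}$, a product of uniform matrices with inner dimension $k+t=r+1$. ∎

## 5 Additional Results

For $0<p<1$, Ban et al. give an approximation scheme for fixed $k$ under the error $\|E\|_p^p=\sum_{i,j}|E_{i,j}|^p$. The method of Section 3 gives a guarantee for unbounded $k$.

**Theorem 7.** *Fix a rational $p\in(0,1)$. For integer matrices $A$, with rank taken over $\mathbb R$, Theorem 1 holds with $\|\cdot\|_p^p$ in place of $\|\cdot\|_0$. The running time is polynomial in the bit length of $A$.*

*Proof.* Give the pair $(S,T)$ weight $\theta^{|S|}|\det A_{S,T}|^p$. If $A$ and $B$ differ by $a$ in one entry, cofactor expansion and the inequality $|u+v|^p\le|u|^p+|v|^p$ give
$$f_A(\theta)\le(1+\theta|a|^p)f_B(\theta).$$
So Lemmas 1 and 2 hold with the new error measure. Lemma 3 follows by taking $p$-th powers in (1).

If $\operatorname{rank}A>r$, the optimum lies between $\sigma_{k+1}(A)^p$ and $\|A\|_p^p$. For an integer matrix, both bounds have logarithms that are polynomially bounded in absolute value. So it suffices to try polynomially many powers of two for $\theta$.

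It remains to sample. Let $K$ be a real matrix of full row rank $n$, and let $\nu$ weight each column basis $B$ by $|\det K_B|^p$, where $0<p\le2$. It is shown in [ALOV19] that the basis-exchange walk started at $B_0$ comes within distance $\zeta$ of $\nu$ in $O(n\log(1/(\zeta\nu(B_0))))$ steps. Apply this to $K=[I_n\ \ \theta^{1/p}A]$, starting from the columns of $I_n$. The number of steps is polynomial, and it suffices to compute the transition probabilities to inverse-polynomial accuracy. The rest of the proof of Theorem 1 is unchanged. ∎
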